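# Beating the Best Arm in Mean-Variance Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-variance bandit model of Hu, Charpentier, Ghossoub and Schied (2022), the $s$-th rewards of different arms may be dependent. An arm that has been pulled often then carries information about rewards that other arms have yet to pay. We determine what this information is worth. For every sub-Gaussian joint law, the largest expected cumulative advantage over the best arm in $n$ rounds is either bounded or of order $\sqrt n$, and we give the exact criterion. For many identically distributed arms we find the sharp constants, together with a policy that approaches them without knowing the reward distribution. The same effect can hurt an optimistic learner. On equally good arms, we compute the leading term of the expected cumulative regret of the RALCB algorithm, which includes UCB1. Under positive dependence it is of order $\sqrt{n/\log n}$, so the regret bound stated for that algorithm fails.

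## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner pulls one of $K$ arms in each of $n$ rounds and sees only the reward it collects. In the mean-variance version of Sani et al. (2012), the learner is judged by the empirical mean and variance of these rewards. Its regret is measured against the best single arm.

Hu et al. (2022) extend this problem to dependent arms. In their model, the $s$-th pull of arm $i$ pays $X^i_s$. The *rows* $(X^1_s,\dots,X^K_s)$ are i.i.d., with arbitrary dependence inside a row. This is the situation when $K$ simulated systems are driven by common random numbers, or when $K$ procedures work through the same shuffled list of cases. An arm that is ahead in the list gives the learner some *foresight* about the others. We ask when foresight allows a learner to beat the best arm, by how much, and what it does to an algorithm that ignores it.

For example, suppose that two arms are exact copies with variance $\sigma^2$, and that only the mean matters. The learner pulls the first arm $n/2$ times and finds where the centered partial sums of its rewards peak. It pulls the second arm up to that point and gives the remaining rounds to the first. In expectation, it collects about $\sigma\sqrt{n/\pi}$ more than either arm would have paid alone.

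### 1.1 Related Work

Three lines of work are close to our question.

- *The single-arm benchmark.* Vakili and Zhao (2016, Theorem 1) study how far the best arm is from being an optimal mean-variance policy. For independent arms, they bound the cumulative difference by $\mathcal O(K\log n)$, and by a constant if the optimal arm is unique. Cassel et al. (2018) study this difference for general criteria, again under independence. Learning guarantees relative to the best arm are given by Zhu and Tan (2020) and Chang (2026), among others.

- *Dependent rewards.* Gupta et al. (2021) and Singh et al. (2020) use known relations between arms to reduce exploration. Fu et al. (2007) use common random numbers to identify the best system faster. In these works, dependence helps with estimation. Under dependence *over time*, Grünewälder and Khaleghi (2019) and Zadorozhnyi et al. (2019) observe that the best arm can be beaten and that pull counts no longer determine the regret. Negative regret can also come from extra feedback, as in Bacchiocchi et al. (2026). In our setting, each arm is i.i.d. and there is no extra feedback.

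- *Optimism on tied arms.* Sani et al. (2012) and Vakili and Zhao (2016) note that confidence-bound rules can have linear mean-variance regret when the gap is zero, an effect caused by differing means. For independent arms with equal means, Kalvit and Zeevi (2021) show that UCB splits its pulls evenly, and Chen and Lu (2025) describe the fluctuations of this split.

Our proofs borrow the Lagrangian relaxation of a budget (Whittle, 1988), the description of index policies by running minima (Weber, 1992), and the regression argument behind Gaussian integration by parts. One of our constants comes from the concave majorant of Brownian motion (Groeneboom, 1983; Ouaki and Pitman, 2022).

### 1.2 Contributions

First, we characterize the joint laws under which the best arm can be beaten by an unbounded amount. The advantage is then of order $\sqrt n$, and no intermediate rate occurs. Thus, contrary to a remark of Hu et al. (2022, Section 4), dependence can be exploited within their model.

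Second, for identically distributed arms we show that the largest advantage over all couplings is asymptotically $v\sqrt{2Kn}$, for an explicit $v$. We also find the exact constant for factor models, including equicorrelated Gaussian arms.

Third, we obtain the leading term of the expected regret of their Risk-Aware Lower Confidence Bound (RALCB) algorithm on equally good arms. Their Theorem 3.1 asserts bounded cumulative regret in this case, as holds for every policy under independence. Under positive dependence, the true order is $\sqrt{n/\log n}$.

Section 2 defines the problem, and Section 3 states the results. Section 4 gives examples, and Section 5 contains the proofs.

## 2 Problem Formulation

Let $K\ge2$, and let the rows $(X^1_s,\dots,X^K_s)$, $s\ge1$, be i.i.d. Arm $i$ has mean $\mu_i$ and variance $\sigma_i^2$. We write $\xi^i_s:=X^i_s-\mu_i$ and assume that, for some $\theta>0$,
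$$\mathbb E[e^{\lambda\xi^i_s}]\le e^{\lambda^2\theta^2/2}\qquad\text{for all }\lambda\in\mathbb R\text{ and all }i.$$
A policy chooses the arm $\pi_t$ from its past observations and receives $X^{\pi_t}_{T_{\pi_t,t}}$, where $T_{i,t}$ counts the pulls of arm $i$ up to round $t$. We abbreviate $T_i:=T_{i,n}$.

Fix $\rho\in[0,1]$, and put
$$\mathrm{MV}_i:=(1-\rho)\sigma_i^2-\rho\mu_i,\qquad \Delta_i:=\mathrm{MV}_i-\min_j\mathrm{MV}_j.$$
Arm $i$ is *optimal* if $\Delta_i=0$. Let $\hat\mu_n$ and $\hat\sigma_n^2$ be the empirical mean and variance (with divisor $n$) of the collected rewards. The regret and the *gain* are
$$\mathcal R_n(\pi):=(1-\rho)\hat\sigma_n^2-\rho\hat\mu_n-\min_j\mathrm{MV}_j,\qquad \mathcal G_n:=\sup_\pi\mathbb E[-n\mathcal R_n(\pi)].$$
The supremum includes policies that know $n$ and the joint law. Always playing an optimal arm $i$ yields $(1-\rho)\sigma_i^2$. Up to this constant, $\mathcal G_n$ is the largest cumulative advantage over the best arm.

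Our results involve the centered *scores* and their covariances,
$$\eta^i_s:=\rho\,\xi^i_s-(1-\rho)\big((\xi^i_s)^2-\sigma_i^2\big),\qquad c_{ij}:=\mathbb E[\eta^i_1\eta^j_1].$$
We put $\Sigma:=(c_{ij})$ and $v_i^2:=c_{ii}$.

**Remark 2.1.** As in Hu et al. (2022, Section 2), rewards are indexed by the pull count. One could instead pay $X^{\pi_t}_t$ in round $t$. The two conventions agree for independent arms (Lattimore and Szepesvári, 2020, Section 4.6). Under the second, only one entry of each row is ever seen, so dependence within a row has no effect.

## 3 Main Results

### 3.1 When the Best Arm Can Be Beaten

Partition the optimal arms into *classes* according to their means. We say that the law *admits foresight* if there are a class $\mathcal C$ and an arm $i\in\mathcal C$ such that
$$u^2:=\operatorname{Var}\Big(\mathbb E\big[\eta^i_1\,\big|\,X^j_1,\ j\in\mathcal C\setminus\{i\}\big]\Big)>0.\tag{1}$$

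**Theorem 3.1.** *If the law does not admit foresight, then $\sup_n\mathcal G_n<\infty$. If (1) holds, then*
$$u\sqrt{\frac{2}{\pi|\mathcal C|}}\le\liminf_{n\to\infty}\frac{\mathcal G_n}{\sqrt n}\le\limsup_{n\to\infty}\frac{\mathcal G_n}{\sqrt n}\le\Big(2\sum_iv_i^2\Big)^{1/2}.$$

**Remark 3.1.** At a given horizon, exact ties are not needed. Suppose that constants of size at most $\varepsilon\le1$ are added to the arms. A policy can subtract them before acting, and its expected regret then changes by $\mathcal O(\varepsilon)$. A gain of order $\sqrt n$ therefore survives when $\varepsilon$ is a small multiple of $n^{-1/2}$.

### 3.2 Sharp Constants

**Theorem 3.2.** *(a) For every law and every $n$,*
$$\mathcal G_n\le\Big(2n\sum_iv_i^2\Big)^{1/2}+4(1-\rho)\theta^2K\big(1+2\log(1+n/K)\big).$$

*(b) Fix a sub-Gaussian distribution $\nu$ whose score has variance $v^2$. As $K\to\infty$ and $n/K\to\infty$, the supremum of $\mathcal G_n/\sqrt{Kn}$ over joint laws with all marginals equal to $\nu$ tends to $\sqrt2\,v$.*

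Part (b) follows from an exact result for *factor models*. Split the arms into $g$ groups of equal size, and let $k(i)$ be the group of arm $i$. Let $F^k_s$, for $k\le g$ and $s\ge1$, be unobserved i.i.d. factors. Given the factors, all rewards are independent, and $X^i_s$ has distribution $\nu(\cdot\mid F^{k(i)}_s)$. The factor distribution and the kernel do not depend on $K$ or $n$. We put
$$c:=\operatorname{Var}\big(\mathbb E[\eta^i_1\mid F^{k(i)}_1]\big),$$
which equals $c_{ij}$ for distinct arms in the same group.

> **Algorithm 1: Scout-and-Follow**
>
> **Input:** $n$, $\rho$, the groups, and integers $d\ge2$, $q\ge1$.
>
> 1. Choose $q$ *scouts* in each group, and pull each of them $N:=\lfloor dn/K\rfloor$ times. Let $\tilde\mu$ be the mean of these rewards.
> 2. For each group $k$ and $0\le s\le N$, compute
> $$P^k_s:=\frac1q\sum_{j\text{ scout of group }k}\ \sum_{r\le s}\big(\rho X^j_r-(1-\rho)(X^j_r-\tilde\mu)^2\big).$$
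> 3. For the remaining arms, the *followers*, choose integers $t_i\in[0,N]$ with sum $n-gqN$ that maximize $\sum_iP^{k(i)}_{t_i}$.
> 4. Pull each follower $i$ exactly $t_i$ times.

For independent standard Brownian motions $B^1,\dots,B^g$, define
$$M_k(\lambda):=\sup_{x\ge0}\big(B^k(x)-\lambda x\big),\qquad \kappa_g:=\mathbb E\Big[\inf_{\lambda>0}\Big(\lambda+\frac1g\sum_{k=1}^gM_k(\lambda)\Big)\Big].$$

**Theorem 3.3.** *In a factor model with $g$ fixed, as $K\to\infty$ and $n/K\to\infty$,*
$$\frac{\mathcal G_n}{\sqrt{Kn}}\longrightarrow\kappa_g\sqrt c.$$
*Here $\kappa_1=8/(3\sqrt{2\pi})\approx1.064$ and $\lim_{g\to\infty}\kappa_g=\sqrt2$. For every $\varepsilon>0$ there are $d$ and $q$, depending only on $\varepsilon$ and $g$, such that Algorithm 1 satisfies*
$$\liminf\frac{\mathbb E[-n\mathcal R_n]}{\sqrt{Kn}}\ge\kappa_g\sqrt c-\varepsilon v_1.$$

**Remark 3.2.** The proof of Theorem 3.2(a) also applies to a player who sees all rewards in advance. Under a favorable coupling, ordinary bandit feedback is therefore asymptotically as valuable as complete knowledge of the future.

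### 3.3 The Regret of the RALCB Algorithm

RALCB first pulls each arm once. In each later round $t$, it pulls an arm minimizing
$$\widehat{\mathrm{MV}}_{i,T_{i,t-1}}-\varphi\Big(\frac{8\log t}{T_{i,t-1}}\Big),$$
where $\widehat{\mathrm{MV}}_{i,s}$ is the empirical mean-variance of the first $s$ rewards of arm $i$, and
$$\varphi(x):=32(1-\rho)\theta^2\max\big(\sqrt{x/2},x\big)+(1-\rho)\theta^2x+\rho\theta\sqrt x.$$
Ties are broken arbitrarily. Near zero, $\varphi(x)=b\sqrt x+\mathcal O(x)$ with $b:=16\sqrt2(1-\rho)\theta^2+\rho\theta$.

**Theorem 3.4.** *Suppose that all arms are optimal and have the same mean, and that $\Sigma$ is nonsingular. Then RALCB satisfies*
$$\lim_{n\to\infty}\sqrt{\frac{\log n}{n}}\;\mathbb E[n\mathcal R_n]=\frac{1}{\sqrt2\,b\,K^{3/2}}\sum_{i<j}c_{ij}.$$

**Remark 3.3.** When all arms are optimal, Theorem 3.1 of Hu et al. (2022) states that $\mathbb E[n\mathcal R_n]\le5\sum_i\sigma_i^2$. In the setting of Theorem 3.4, this fails whenever $\sum_{i<j}c_{ij}>0$. Their derivation uses a regret decomposition that rests on Wald's identity, which does not hold for dependent arms.

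The sign has a simple explanation. A good score of a leading arm in row $s$ earns that arm more pulls. This makes a trailing arm less likely to reach row $s$, where its own score also tends to be good. The loss is avoidable: round-robin sampling with elimination, for example, makes each $T_i$ a stopping time for the rows, and Wald's identity then holds.

## 4 Examples

**Example 4.1 (Gaussian arms).** For jointly Gaussian arms, the conditional expectation in (1) is $\rho\hat\xi-(1-\rho)(\hat\xi^2-\mathbb E[\hat\xi^2])$, where $\hat\xi$ is the corresponding conditional expectation of $\xi^i_1$. Hence $\mathcal G_n$ is unbounded exactly when two optimal arms with equal means are correlated.

Now suppose that all arms are $N(\mu,\sigma^2)$ with a common correlation $\tau\in(0,1)$. This is a factor model with $g=1$ and
$$c=\rho^2\sigma^2\tau+2(1-\rho)^2\sigma^4\tau^2.$$
For large $K$ and $n/K$, the smallest expected cumulative regret is about $-1.064\sqrt{cKn}$. For each fixed $K$, that of RALCB is asymptotic to
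$$\frac{c\,(K-1)}{2b\sqrt{2K}}\sqrt{\frac n{\log n}}.$$

**Example 4.2 (Drawing multiple arms).** Hu et al. (2022, Example 3.1) form three arms by averaging pairs among three base arms. If the base arms are i.i.d. nondegenerate Gaussians, we obtain Example 4.1 with $K=3$ and $\tau=1/2$. RALCB then has cumulative regret of order $\sqrt{n/\log n}$ for every $\rho$.

**Example 4.3 (UCB1).** For $\rho=1$ and $\theta=1/2$, RALCB is the UCB1 algorithm of Auer et al. (2002). On two fair coins with correlation $\tau\in(-1,1)$, its expected total reward is
$$\frac n2-\Big(\frac\tau8+o(1)\Big)\sqrt{\frac n{\log n}}.$$

## 5 Proofs

We first decompose the regret and prove the general upper bound. We then treat the dichotomy, the sharp constants, and the RALCB algorithm. Throughout,
$$S^i_s:=\sum_{r\le s}\xi^i_r,\qquad W^i_s:=\sum_{r\le s}\eta^i_r.$$

### 5.1 Regret Decomposition

**Lemma 5.1.** *For every policy,*
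$$-n\mathcal R_n=\sum_iW^i_{T_i}-\sum_iT_i\Delta_i+(1-\rho)Q,\tag{2}$$
*where, with $\bar\mu:=n^{-1}\sum_iT_i\mu_i$,*
$$Q=-\sum_iT_i(\mu_i-\bar\mu)^2+2\sum_i(\bar\mu-\mu_i)S^i_{T_i}+\frac1n\Big(\sum_iS^i_{T_i}\Big)^2.\tag{3}$$
*The last term of (3) has expectation at most $4K\sum_i\sigma_i^2$. Moreover,*
$$\mathbb E[Q]\le4\theta^2K\big(1+2\log(1+n/K)\big).\tag{4}$$

*Proof.* For every $z\in\mathbb R$,
$$(1-\rho)(X^i_s-z)^2-\rho X^i_s=\mathrm{MV}_i-\eta^i_s-(1-\rho)\big(2(z-\mu_i)\xi^i_s-(z-\mu_i)^2\big).\tag{5}$$
Summing over the collected rewards and minimizing over $z$ gives (2) with
$$Q=\max_z\sum_i\big(2(z-\mu_i)S^i_{T_i}-T_i(z-\mu_i)^2\big).$$
Evaluating the maximum gives (3). The bound on its last term follows from the Cauchy–Schwarz and Doob inequalities.

Maximizing each summand separately gives $Q\le\sum_{i:T_i>0}(S^i_{T_i})^2/T_i$. Let
$$Y_i:=\sum_{s\ge1}s^{-2}\exp\big((S^i_s)^2/(4\theta^2s)\big)\ge1.$$
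Each exponential has mean at most $\sqrt2$ (Wainwright, 2019, Theorem 2.6), so $\mathbb E[Y_i]\le\sqrt2\,\pi^2/6<e$. We have $Q\le4\theta^2\sum_i(\log Y_i+2\log(1+T_i))$, and Jensen's inequality yields (4). ∎

We use the following inequality of Kingman (1962). If $W$ is a centered random walk started at zero with step variance $v^2$, then
$$\mathbb E\Big[\sup_{s\ge0}(W_s-\lambda s)\Big]\le\frac{v^2}{2\lambda}\qquad\text{for all }\lambda>0.\tag{6}$$

*Proof of Theorem 3.2(a).* Since $\sum_iT_i=n$,
$$\sum_iW^i_{T_i}\le\lambda n+\sum_i\sup_s(W^i_s-\lambda s).$$
Take expectations, apply (6), and optimize over $\lambda$. The claim follows from (2) and (4). ∎

### 5.2 The Dichotomy

**Lemma 5.2.** *Let $M$ be a martingale with $M_0=0$ whose increments are bounded in $L^4$. For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$ and that bound, such that*
$$\mathbb E|M_U|\le\varepsilon\mathbb E[U]+C_\varepsilon$$
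*for every random index $U\ge0$, whether or not it is a stopping time.*

*Proof.* Let $M^*_k:=\max_{s\le k}|M_s|$. Burkholder's inequality gives $\mathbb E[(M_k^*)^4]\le Ck^2$. Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$,
$$\mathbb E\sup_k\big(|M_k|-\varepsilon k\big)\le\sum_{j\ge0}\mathbb E\big(M^*_{2^{j+1}}-\varepsilon2^j\big)_+\le\sum_{j\ge0}\frac{C4^{j+1}}{\varepsilon^38^j}<\infty.\qquad∎$$

*Proof of Theorem 3.1.* Suppose first that (1) holds. The upper bound follows from Theorem 3.2(a).

For the lower bound, let $r:=\lfloor n/|\mathcal C|\rfloor$, and pull each arm of $\mathcal C\setminus\{i\}$ exactly $r$ times. The conditional expectation of $(W^i_s)_{s\le r}$ given these rewards is a centered random walk $\overline W$ with step variance $u^2$. Pull arm $i$ up to a maximizer of $\overline W$ on $\{0,\dots,r\}$. Give all remaining rounds to one fixed arm of $\mathcal C\setminus\{i\}$.

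These last pulls use rows beyond $r$, which are independent of their number. Hence $\mathbb E\sum_jW^j_{T_j}=\mathbb E\max_{s\le r}\overline W_s$. By Donsker's theorem and Doob's $L^2$ inequality, this is asymptotic to $u\sqrt{2r/\pi}$. Only arms of $\mathcal C$ are used, so $Q\ge0$ by (3), and (2) gives the lower bound.

Now suppose that the law does not admit foresight. The constants below do not depend on $n$ or on the policy. Let $\mathcal D$ be a class that receives the most pulls, and let $N$ be the number of pulls outside $\mathcal D$. Both are random.

*Step 1: the cost of pulls outside $\mathcal D$.* We claim that, for some $c_0>0$,
$$\sum_iT_i\Delta_i+(1-\rho)\sum_iT_i(\mu_i-\bar\mu)^2\ge c_0N.\tag{7}$$
The first sum suffices if at least half of all pulls are suboptimal. It also suffices if $\rho=1$, since there is then only one class. In the remaining case, $\mathcal D$ receives at least $n/(2K)$ pulls. The identity
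$$\sum_iT_i(\mu_i-\bar\mu)^2=\frac1n\sum_{i<j}T_iT_j(\mu_i-\mu_j)^2$$
then charges a fixed positive amount to each pull of another class. This proves (7).

*Step 2: the middle term of (3).* If $i\notin\mathcal D$, then $T_i\le N$, and we apply Lemma 5.2 to $S^i$ with $U=T_i\mathbf 1_{\{i\notin\mathcal D\}}$. If $i\in\mathcal D$, then $|\bar\mu-\mu_i|\le CN/n$, and
$$\frac Nn|S^i_{T_i}|\le\varepsilon N+\frac{\max_{s\le n}(S^i_s)^2}{4\varepsilon n}.$$
The middle term of (3) therefore has expectation at most $C\varepsilon\mathbb E[N]+C_\varepsilon$.

*Step 3: the scores.* For a suboptimal arm, Lemma 5.2 gives $\mathbb E[W^i_{T_i}]\le\varepsilon\mathbb E[N]+C_\varepsilon$.

Let $i$ belong to a class $\mathcal C$. Let $\mathcal H_s$ be generated by the first $s-1$ rows and by all rewards of the arms in $\mathcal C\setminus\{i\}$. Let $I_s$ indicate that arm $i$ receives its $s$-th pull by round $n$, and before any arm outside $\mathcal C$ does.

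The variable $I_s$ is $\mathcal H_s$-measurable, because it can be found by running the policy until it first requests a reward not among those generating $\mathcal H_s$. Also, $\eta^i_s$ is $\mathcal H_{s+1}$-measurable, and $\mathbb E[\eta^i_s\mid\mathcal H_s]=0$ because (1) fails. Thus $M_k:=\sum_{s\le k}I_s\eta^i_s$ satisfies the assumptions of Lemma 5.2.

Put $U:=\min(T_i,\max_{j\notin\mathcal C}T_j)$, with $\max\emptyset=0$. Then $U\le N$, whether or not $\mathcal C=\mathcal D$. We have $I_s=1$ for $U<s\le T_i$, and $I_s=0$ for $s>T_i$. Consequently,
$$W^i_{T_i}=W^i_U+M_n-M_U,\qquad\text{so}\qquad\mathbb E[W^i_{T_i}]\le2\varepsilon\mathbb E[N]+C_\varepsilon.$$

Combining the three steps with Lemma 5.1 gives $\mathbb E[-n\mathcal R_n]\le(C\varepsilon-c_0)\mathbb E[N]+C_\varepsilon$. Choose $\varepsilon\le c_0/C$. ∎

### 5.3 The Sharp Constants

*Proof of Theorem 3.3.* Put $m:=n/K$. Let $\overline W^k$ be the random walk with steps $\mathbb E[\eta^i_s\mid F^k_s]$, where $k(i)=k$, and interpolate it linearly. Its step variance is $c$.

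The event $\{T_i\ge s\}$ is determined by rewards other than $X^i_s$. Conditioning on these rewards and on the factors gives $\mathbb E[W^i_{T_i}]=\mathbb E[\overline W^{k(i)}_{T_i}]$. All means are equal, so $Q\ge0$. By (2) and (4), uniformly over policies,
$$\mathbb E[-n\mathcal R_n]=\mathbb E\sum_i\overline W^{k(i)}_{T_i}+o(\sqrt{Kn}).\tag{8}$$
This settles the case $c=0$, so assume $c>0$.

*Upper bound.* Let $M^m_k(\lambda):=\sup_{x\ge0}(\overline W^k_{mx}/\sqrt{cm}-\lambda x)$. Since $\sum_iT_i=n$,
$$\sum_i\overline W^{k(i)}_{T_i}\le\sqrt{cKn}\,\inf_{\lambda>0}\Big(\lambda+\frac1g\sum_kM^m_k(\lambda)\Big).$$
By the theorems of Donsker and Skorokhod, we may assume that the rescaled walks converge almost surely, locally uniformly, to $B^1,\dots,B^g$. Then $\liminf M^m_k(\lambda)\ge M_k(\lambda)$. By (6),
$$\mathbb E[M^m_k(\lambda)]\le\frac1{2\lambda}=\mathbb E[M_k(\lambda)].$$
The variables are nonnegative, so these two facts imply $M^m_k(\lambda)\to M_k(\lambda)$ in $L^1$. Restrict the infimum to a finite set, pass to the limit, and let the set increase to the positive rationals. This gives $\limsup\mathcal G_n/\sqrt{Kn}\le\kappa_g\sqrt c$.

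*Lower bound.* Fix $d$ and $q$, and put $K':=K-gq$ and $n':=n-gqN$. Algorithm 1 is feasible for large $K$ and $m$. The scouts contribute zero to (8), since their counts are deterministic.

By (5), $P^k_s$ is the average over the scouts $j$ of group $k$ of
$$W^j_s+2(1-\rho)(\tilde\mu-\mu_1)S^j_s,$$
plus a multiple of $s$ that is the same for all groups. This multiple does not affect step 3 of the algorithm, so we remove it.

Let $e:=\max_{k,\,s\le N}|P^k_s-\overline W^k_s|$. The walks $W^j-\overline W^{k(j)}$ are uncorrelated, and $\|\tilde\mu-\mu_1\|_2\le\sigma_1/\sqrt N$. Doob's inequality therefore gives
$$\mathbb E[e]\le g\big(2v_1\sqrt{N/q}+4\sigma_1^2\big).\tag{9}$$
The chosen counts maximize $\sum_i\overline W^{k(i)}_{t_i}$ up to an error of $2Ke$.

Relax this maximization by letting each follower choose a probability distribution on $\{0,\dots,N\}$, with means summing to $n'$. This is a linear program with $K'+1$ equality constraints. It has an optimal vertex at which at most one follower randomizes. That follower's mean is an integer, and using it as the count loses at most $2\max_{k,s\le N}|\overline W^k_s|$. This loss has expectation $\mathcal O(\sqrt m)=o(\sqrt{Kn})$.

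By duality, the value of the program is $K'\sqrt{cm'}\,\Psi_d(f,\beta)$, where
$$m':=\frac Nd,\qquad f^k(x):=\frac{\overline W^k_{m'x}}{\sqrt{cm'}},\qquad\beta:=\frac{n'}{K'm'}\to1,$$
and
$$\Psi_d(f,\beta):=\inf_{\lambda\in\mathbb R}\Big(\lambda\beta+\frac1g\sum_k\max_{0\le x\le d}\big(f^k(x)-\lambda x\big)\Big).$$
The functional $\Psi_d$ is $1$-Lipschitz in $f$ for the supremum norm on $[0,d]$. It is concave in $\beta\in[0,d]$ and bounded there in absolute value by $\|f\|_\infty$, so it is continuous at $\beta=1$. Donsker's theorem, uniform integrability, (8) and (9) now give
$$\liminf\frac{\mathbb E[-n\mathcal R_n]}{\sqrt{Kn}}\ge\sqrt c\;\mathbb E[\Psi_d(B,1)]-4gv_1\sqrt{d/q}.$$

The functions of $\lambda$ minimized in $\Psi_d(B,1)$ are continuous, have compact sublevel sets for $d\ge2$, and increase with $d$. Their minima therefore increase to the infimum of their limit. That limit is $\lambda+g^{-1}\sum_kM_k(\lambda)$ for $\lambda>0$, and $+\infty$ otherwise. By monotone convergence, $\mathbb E[\Psi_d(B,1)]\to\kappa_g$. Since $c\le v_1^2$, it suffices to choose first $d$ and then $q$ large.

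*The constants.* The variable $\inf_{\lambda>0}(\lambda+M_1(\lambda))$ is the value $\widehat B(1)$ of the concave majorant of $B^1$ on $[0,\infty)$. By Ouaki and Pitman (2022, equation (1.1)), $2\widehat B(1)-B^1(1)$ has the chi distribution with five degrees of freedom. Thus $\kappa_1=\frac12\mathbb E[\chi_5]=8/(3\sqrt{2\pi})$.

Taking $\lambda=1/\sqrt2$ shows that $\kappa_g\le\sqrt2$. By the law of large numbers, the convex functions $\lambda+g^{-1}\sum_kM_k(\lambda)$ converge almost surely, locally uniformly on $(0,\infty)$, to $\lambda+1/(2\lambda)$. By convexity, their infima converge to $\sqrt2$. Fatou's lemma gives $\kappa_g\to\sqrt2$. ∎

*Proof of Theorem 3.2(b).* The upper bound follows from part (a). For the lower bound, use only $g\lfloor K/g\rfloor$ arms, and take $X^i_s=F^{k(i)}_s$ with factors of law $\nu$. Then $c=v^2$. Apply Theorem 3.3 and let $g\to\infty$. ∎

### 5.4 Analysis of the RALCB Algorithm

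The plan is to locate each final pull count in a short window, and to approximate it by a time that depends only on the paths inside these windows. A Gaussian regression then gives the error in Wald's identity.

We use the strong approximation of Zaitsev (1998). Let $W$ be a random walk in $\mathbb R^K$ whose i.i.d. centered steps have nonsingular covariance and a finite exponential moment. Then there are $C,c'>0$ such that, for each $n$, the walk can be coupled with a Brownian motion $Z$ of the same covariance satisfying
$$\mathbb P\Big[\max_{s\le n}|W_s-Z(s)|>C\log n+x\Big]\le Ce^{-c'x}\qquad\text{for all }x\ge0.$$
This applies to the scores, which are sub-exponential.

*Proof of Theorem 3.4.* By Lemma 5.1,
$$\mathbb E[n\mathcal R_n]=-\sum_i\mathbb E[W^i_{T_i}]+\mathcal O(1).\tag{10}$$
Let $n$ be large. Put $m:=n/K$, $x_i:=T_i/m$, $a:=b\sqrt{8\log n}$ and $L:=\log a$. We use the four scales
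$$h:=L^2a^{-1},\qquad w:=L^3a^{-3/2},\qquad\delta:=L^6a^{-2},\qquad\gamma:=a^{-2.1}.$$
Implied constants are deterministic and do not depend on $n$. A quantity is *negligible* if it is $\mathcal O(a^{-p})$ for every $p$. A bar denotes an average over the arms.

Let $B(x):=Z(mx)/\sqrt m$. This is a Brownian motion with covariance $\Sigma$, and we write $(\mathcal B_x)$ for its own filtration. Let $\Omega_0$ be the event that, for all $i$, all $s\le n$ and all $x,y\in[0,2]$,
$$\begin{aligned}
&|W^i_s-\sqrt m\,B^i(s/m)|\le\log^2n,\\
&|S^i_s|\le CL\sqrt s,\qquad |W^i_s|\le C\big(L\sqrt s+(1-\rho)L^2\big),\\
&|B^i(x)-B^i(y)|\le L\big(\sqrt{|x-y|}+a^{-2}\big).
\end{aligned}$$
For a suitable $C$, the probability of $\Omega_0^c$ is negligible. The first line follows from the coupling. The second follows from the maximal Chernoff and Bernstein inequalities on the $\mathcal O(a^2)$ dyadic ranges of $s$, each with failure probability $\mathcal O(e^{-L^2})$. The third follows from Gaussian tail bounds and a union bound on a grid of mesh $a^{-5}$. By the Cauchy–Schwarz and Doob inequalities,
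$$\mathbb E[W^i_{T_i}]=\sqrt m\,\big(\mathbb E[B^i(x_i)]+o(1/a)\big).\tag{11}$$

*Step 1: the counts are nearly equal.* In Steps 1 and 2 we work on $\Omega_0$. In round $t$, RALCB maximizes $I_i(T_{i,t-1},t)$, where
$$I_i(s,t):=\frac{W^i_s}s+(1-\rho)\Big(\frac{S^i_s}s\Big)^2+\varphi\Big(\frac{8\log t}s\Big).$$
The first two terms are $\mathcal O(\varphi(L^2/s))$. Since $\varphi(x)/\sqrt x$ is nondecreasing, for $n/(2K)\le t\le n$ and all $s\le n$ we have
$$I_i(s,t)=\big(1+\mathcal O(L/a)\big)\,\varphi(8\log t/s).$$
By the same monotonicity, the count of an arm chosen in such a round is at most $1+\mathcal O(L/a)$ times the count of every other arm. For $t\ge n/2$, apply this to the last pull of the arm with the largest count at time $t$. That pull occurs in a round no earlier than $n/(2K)$. We obtain
$$T_{i,t}=t/K+\mathcal O(nL/a)\qquad\text{for all }i\text{ and }n/2\le t\le n.\tag{12}$$

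*Step 2: the windows.* Let $t_1:=\lceil n(1-h)\rceil$ and $r_0:=1-2h$, and define
$$U_j(x):=\frac{B^j(x)}x+\frac a{\sqrt x}.$$
By (12), all rescaled counts lie in $[r_0,1+2h]$ from round $t_1$ on, and every arm is pulled after round $t_1$. For $t_1\le t\le n$, we have $b\sqrt{8\log t}=a+\mathcal O(h/a)$. Hence, in this range of counts and rounds,
$$\sqrt m\,I_j(s,t)=U_j(s/m)+\mathcal O(L^2a^{-2}).$$
Also, $U_j$ changes by $\mathcal O(La^{-2})$ over an interval of length $1/m$.

Let $\Lambda:=\min_{t_1\le t<n}\max_jU_j(T_{j,t}/m)$. Whenever arm $j$ is chosen after round $t_1$, its value of $U_j$ is at least $\Lambda-\mathcal O(L^2a^{-2})$. At the time attaining $\Lambda$, its value is at most $\Lambda$. Therefore, for every $j$,
$$\min\{U_j(x):T_{j,t_1}/m\le x\le x_j\}=\Lambda+\mathcal O(L^2a^{-2}).\tag{13}$$

Define the $\mathcal B_{r_0}$-measurable quantities
$$\Lambda_0:=a+\bar B(r_0),\qquad z_j:=1+\frac2a\big(B^j(r_0)-\bar B(r_0)\big),\qquad u_j:=z_j-w,$$
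and the windows $J_j:=[z_j-w,z_j+w]$. Note that $\sum_jz_j=\sum_jx_j=K$, and that $T_{j,t_1}/m<u_j$ by (12). Taylor expansion on $[r_0,1+2h]$ gives
$$U_j(x)=\Lambda_0-\frac a2(x-z_j)+B^j(x)-B^j(r_0)+\mathcal O(L^4/a).\tag{14}$$

The Brownian increment in (14) is $\mathcal O(L^2a^{-1/2})$. The minimum in (13) thus equals $\Lambda_0-\frac a2(x_j-z_j)+\mathcal O(L^2a^{-1/2})$, and it is attained within $\mathcal O(L^2a^{-3/2})$ of $x_j$. Averaging over $j$ yields
$$\Lambda=\Lambda_0+\mathcal O(L^2a^{-1/2}),\qquad x_j=z_j+\mathcal O(L^2a^{-3/2}).\tag{15}$$
So both $x_j$ and the minimizer in (13) lie in $J_j$.

Put $R_j:=B^j(z_j)-B^j(r_0)$. On $J_j$, the Brownian increment in (14) equals $R_j+\mathcal O(L^3a^{-3/4})$. Repeating the averaging with this better estimate gives
$$x_j-z_j=\frac2a(R_j-\bar R)+\mathcal O(L^3a^{-7/4}).\tag{16}$$

*Step 3: a local substitute for $x_i$.* Define the $\mathcal B_{r_0}$-measurable events
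$$A_0:=\{\max_j|B^j(r_0)|\le2L\}\supseteq\Omega_0,\qquad A_1:=A_0\cap\{\text{the windows are pairwise disjoint}\}.$$
On $A_0$, all windows lie in $[1-h,1+h]$. Since $\Sigma$ is nonsingular, each $B^i(r_0)-B^j(r_0)$ with $i\ne j$ has a bounded density. Hence $\mathbb P[A_1^c]=\mathcal O(aw)=\mathcal O(L^3a^{-1/2})$.

On $A_1$, define for $x\in J_j$
$$V_j(x):=\frac{B^j(r_0)}x+\frac a{\sqrt x}+\frac{B^j(x)-B^j(r_0)}{z_j},\qquad \underline V_j(x):=\min_{[u_j,x]}V_j.$$
Further, let
$$H_j(y):=\inf\{x\in J_j:V_j(x)\le y\},\qquad G_i(x):=x+\sum_{j\ne i}H_j\big(\underline V_i(x)\big),$$
$$\tilde x_i:=\inf\{x\in J_i:G_i(x)\ge K\}.$$
The infimum of an empty set is taken to be the right endpoint of the window. The function $G_i(x)-x$ is nondecreasing.

On $\Omega_0\cap A_1$, we have $|U_j-V_j|=\mathcal O(L^5a^{-2})$ on $J_j$. Thus (13) gives $|\underline V_j(x_j)-\Lambda|<\delta$, and so
$$H_j(\Lambda+\delta)\le x_j\le H_j(\Lambda-\delta).\tag{17}$$
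Call arm $j$ *slow* if the interval in (17) is longer than $\gamma$. Let $\Omega_1$ be the subset of $\Omega_0\cap A_1$ on which at most one arm is slow. We claim that
$$|\tilde x_i-x_i|\le K\gamma\qquad\text{on }\Omega_1.\tag{18}$$

Suppose first that no arm $j\ne i$ is slow. Each $H_j(\underline V_i(x_i))$ lies in the interval (17), so $|G_i(x_i)-K|\le K\gamma$. This gives (18).

Otherwise, arm $i$ is not slow. By (14) and (15), $V_i$ starts above $\Lambda+\delta$ and ends below $\Lambda-\delta$. Thus $\underline V_i(H_i(y))=y$ for $y=\Lambda\pm\delta$, and (17) gives
$$G_i\big(H_i(\Lambda+\delta)\big)=\sum_jH_j(\Lambda+\delta)\le K\le\sum_jH_j(\Lambda-\delta)=G_i\big(H_i(\Lambda-\delta)\big).$$
So $\tilde x_i$ lies in the same interval (17) as $x_i$, and (18) follows again.

Next we bound $\mathbb P[\Omega_1^c]$. Condition on $\mathcal B_{r_0}$, within $A_1$. Fix a level $y$, and put $D_j(y):=H_j(y)-H_j(y+3\delta)$. The process $V_j$ is a martingale plus a function of slope at most $-a/4$. Moreover,
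$$V_j\big(H_j(y+3\delta)\big)-V_j\big(H_j(y)\big)\le3\delta.$$
Indeed, if the two times differ, then the first value is at most $y+3\delta$ and the second is at least $y$. Optional stopping gives $\mathbb E[D_j(y)\mid\mathcal B_{u_j}]\le12\delta/a$.

If $z_i<z_j$, then $D_i(y)$ is $\mathcal B_{u_j}$-measurable, because the windows are disjoint. Two applications of Markov's inequality yield
$$\mathbb P\big[D_i(y)>\gamma,\ D_j(y)>\gamma\,\big|\,\mathcal B_{r_0}\big]\le\Big(\frac{12\delta}{a\gamma}\Big)^2=\mathcal O(L^{12}a^{-1.8}).$$
On $\Omega_0$, (15) shows that $[\Lambda-\delta,\Lambda+\delta]\subseteq[y,y+3\delta]$ for some $y\in\Lambda_0+\delta\mathbb Z$ with $|y-\Lambda_0|\le L^3a^{-1/2}$. There are $\mathcal O(a^{3/2})$ such levels. A union bound gives
$$\mathbb P[\Omega_1^c]=\mathcal O(L^{12}a^{-0.3}).\tag{19}$$

By the martingale property and symmetry, $\mathbb E[B^i(u_i);A_0]=\mathbb E[B^i(r_0);A_0]=0$. Consider the difference
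$$\mathbf 1_{A_0}\big(B^i(x_i)-B^i(u_i)\big)-\mathbf 1_{A_1}\big(B^i(\tilde x_i)-B^i(u_i)\big).$$
It is $\mathcal O(L\sqrt\gamma)$ on $\Omega_1$, by (18). It is $\mathcal O(L\sqrt w)=\mathcal O(L^3a^{-3/4})$ on $\Omega_0$, since all the times involved lie in $J_i$. Contributions from $\Omega_0^c$ are negligible by Cauchy–Schwarz. Together with (19), this shows that
$$\mathbb E[B^i(x_i)]=\mathbb E\big[B^i(\tilde x_i)-B^i(u_i);A_1\big]+\mathcal O(L^{15}a^{-1.05}).\tag{20}$$

*Step 4: Gaussian regression.* Condition again on $\mathcal B_{r_0}$, within $A_1$, and fix $i$. Define $p\in\mathbb R^K$ and a centered Gaussian variable $\zeta_i$ by
$$p_j:=c_{ij}\mathbf 1_{\{z_j>z_i\}},\qquad\zeta_i:=\frac1h\,p^\top\Sigma^{-1}\big(B(1-h)-B(r_0)\big).$$
Then $\operatorname{Var}(\zeta_i)=\mathcal O(1/h)=\mathcal O(a)$, and
$$\operatorname{Cov}\big(\zeta_i,B^j(y)\big)=p_j\qquad\text{for all }j\text{ and }y\ge1-h.\tag{21}$$

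For $x<x'$ in $J_i$, consider the centered Gaussian variable
$$B^i(x')-B^i(x)-(x'-x)\zeta_i.$$
By (21) and the disjointness of the windows, it is uncorrelated with $B^j$ on $J_j$ for every $j\ne i$. Since $p_i=0$, it is also uncorrelated with $B^i$ on $[u_i,x]$. These paths determine the event $\{\tilde x_i\ge x\}$, so the variable is independent of that event.

Multiply the variable by the indicator of this event, sum over a partition of $J_i$, and let the mesh tend to zero. Dominated convergence gives
$$\mathbb E\big[B^i(\tilde x_i)-B^i(u_i)\,\big|\,\mathcal B_{r_0}\big]=\mathbb E\big[(\tilde x_i-u_i)\zeta_i\,\big|\,\mathcal B_{r_0}\big]=\mathbb E\big[(\tilde x_i-z_i)\zeta_i\,\big|\,\mathcal B_{r_0}\big].\tag{22}$$

Now consider
$$\mathbf 1_{A_1}\Big(\tilde x_i-z_i-\frac2a(R_i-\bar R)\Big).$$
This is $\mathcal O(L^3a^{-7/4})$ on $\Omega_1$, by (16) and (18). It is $\mathcal O(w)$ on $\Omega_0$, and it has a bounded fourth moment. By (19), its $L^2$ norm is $\mathcal O(L^9a^{-1.65})$. Its product with $\zeta_i$ therefore has expectation $o(1/a)$.

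By (21), $\mathbb E[(R_i-\bar R)\zeta_i\mid\mathcal B_{r_0}]=-K^{-1}\sum_jp_j$. Combining this with (20) and (22), we obtain
$$\mathbb E[B^i(x_i)]=-\frac2{aK}\sum_jc_{ij}\,\mathbb P[A_1,\ z_j>z_i]+o(1/a).$$
On $A_1$, exactly one of $z_j>z_i$ and $z_i>z_j$ holds for each pair of distinct arms. Since $\mathbb P[A_1]\to1$, summing over $i$ gives
$$\sum_i\mathbb E[B^i(x_i)]=-\frac2{aK}\sum_{i<j}c_{ij}+o(1/a).$$
Substituting into (11) and (10), with $m=n/K$ and $a=b\sqrt{8\log n}$, completes the proof. ∎
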